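\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\htau}{\widehat{\tau}}

\begin{document}
\title{Limits of Adaptive Experiments for Reducing\\ the Winner's Curse with Gaussian Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An experiment that reports its most promising subgroup tends to overstate the largest treatment effect. Wei, Ma and Wang proposed adaptive designs that aim to select the best subgroup more often and to reduce this winner's curse without adjusting the estimator. We study how far design alone can go. We consider $m$ disjoint subgroups, $N$ participants and Gaussian outcomes with a common known variance, and we measure the curse by the worst-case upward bias of the largest difference in means. A finite-sample inequality, valid for every adaptive design, shows that the two aims conflict: a small curse forces a large worst-case probability of incorrect selection. For fixed $m$ and a fixed gap, the curse can be made $o(N^{-1/2})$ if and only if the required error probability is $e^{-o(N)}$. For many subgroups and gaps large relative to the standard error, we find, under growth conditions, the optimal trade-off and an enrichment design that attains it. At the error exponent of equal enrollment, the curse falls from $\sqrt{2\log m}$ standard errors to about $0.39$, and no further. As $m$ and $N/(m\log m)$ grow, the best $T$-stage design reaches only $\sqrt{2\log^{(T)}m}$ standard errors, where $\log^{(T)}$ is the iterated logarithm. In the same limit, response-adaptive randomization with equal subgroup proportions and assignment probabilities bounded away from zero and one gives no first-order reduction.
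\end{abstract}

\section{Introduction}

\subsection{Motivation}

Clinical trials and online experiments often end by naming the subgroup that responded best and reporting its estimated treatment effect. That number is then used to plan a confirmatory trial or to forecast the return on a targeted campaign. It tends to be too large, because the subgroup was chosen partly for its favorable noise.

The usual remedy for this winner's curse is to change the analysis. Wei, Ma and Wang \cite{wmw} keep the ordinary difference in means and change how the data are collected. They develop response-adaptive randomization (RAR) designs, which revise treatment probabilities, and adaptive enrichment designs, which revise who is enrolled. They assess each design by two criteria: the probability of selecting the best subgroup, and the $\sqrt N$-scaled bias of the reported effect. Their simulations show gains on both.

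Section 6.3 of \cite{wmw} argues that the second gain follows from the first, by equating the bias with minus the largest effect times the probability of incorrect selection. This identity cannot hold in general. Under their designs, adding a constant to all effects changes neither the bias nor the selection probability. The relation between the two criteria is therefore unresolved. In this paper we ask how small the winner's curse can be made by any adaptive experiment, and at what cost in correct selection.

\subsection{Our contribution}

We work with Gaussian outcomes of common known variance $\sigma^2$ and with the unadjusted estimator of \cite{wmw}. Let $B$ be its worst-case upward bias under a given design. Let $s=2\sigma\sqrt{m/N}$ be the standard error of one subgroup's estimate when $N$ participants are split evenly among $m$ subgroups and two arms. Our contribution has three parts.

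First, we prove that the two criteria conflict (Theorem \ref{thm:ineq}). For every design, every $m$ and $N$, and every $\Delta>0$, the worst-case probability of missing a subgroup that leads by $\Delta$ is at least
\[
2\Big(1-\frac1m\Big)\,\Phi\Big(-\sqrt{2\pi}\,\frac{m}{m-1}\,\frac{\Delta B}{s^2}\Big).
\]
As $B\to0$, this tends to the error probability of a random guess. The constant $\sqrt{2\pi}$ cannot be replaced by a smaller universal constant. For fixed $m$ and $\Delta$, we show that $\sqrt N B\to0$ is compatible with error probability $e^{-a_N}$ if and only if $a_N=o(N)$ (Theorem \ref{thm:fixed}). The exponential accuracy sought in \cite{wmw} thus rules out removing the curse by design.

Second, we find the optimal trade-off as $m\to\infty$ and $\Delta/s\to\infty$, under the growth conditions of Assumption \ref{as:many} (Theorem \ref{thm:frontier}). The smallest curse is $(1+o(1))F(\kappa)s$ for an explicit function $F$. In the large deviation regime, $\kappa$ is the fraction of the oracle exponent of \cite{wmw} that the design must guarantee in the worst case. A fully adaptive enrichment design attains this value.

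Third, we determine which kinds of adaptivity are needed (Theorem \ref{thm:classes} and Table \ref{tab:summary}). With many subgroups, RAR alone gives no first-order gain, and each stage of enrichment adds one more iteration of the logarithm.

\begin{table}[h]
\centering
\caption{Smallest worst-case upward bias in units of $s$, to first order as $m\to\infty$ and $N/(m\log m)\to\infty$.}\label{tab:summary}
\begin{tabular}{ll}
\toprule
Class of designs & Smallest $B/s$\\
\midrule
Equal enrollment and balanced assignment & $\sqrt{2\log m}$\\
RAR, equal subgroup proportions, probabilities in $[c_2,1-c_2]$ & $\sqrt{2\log m}$\\
All designs with a fixed number $T$ of stages & $\sqrt{2\log^{(T)}m}$\\
All designs guaranteeing a fraction $\kappa\in(0,1)$ of the oracle exponent & $F(\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Existing literature}

Most work on the winner's curse fixes the design and corrects the estimator or the confidence interval \cite{cs,akm,lsgk,bzz}. Our lower bounds concern the uncorrected estimator and do not restrict those methods.

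The closest work on the role of the design is by Bauer et al.\ \cite{bauer} and Carreras and Brannath \cite{cb}. They study selection bias in trials with interim treatment selection, including its dependence on the time of selection and its largest value over the means. For bandit data, Nie et al.\ \cite{nie} show that optimistic sampling biases sample means downward. Shin, Ramdas and Rinaldo \cite{srr} determine the signs of the biases due to sampling, stopping and selection. Russo and Zou \cite{rz} relate selection bias to the information used by the selection rule, and Neel and Roth \cite{nr} limit sampling bias through differentially private designs. We know of no earlier lower bound on the winner's curse over all adaptive designs with a given selection accuracy, and of no earlier determination of the optimal trade-off.

A separate literature studies selection accuracy alone. The static oracle exponent is in general not attainable at all instances \cite{deg,gold}, and tracking the oracle allocation can destroy exponential decay \cite{lw}. Adaptive designs can nevertheless dominate equal allocation \cite{iqw}. These results do not address the bias of the reported effect.

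We borrow several ideas. Our design modifies the explore-first greedy procedure of Li, Fan and Hong \cite{lfh}, and we use their device of counting samples through boundary-crossing times. We add an enrollment cap and a final stage in order to control the reported estimate. The Brownian description of a two-arm comparison under invariant allocation is due to Robbins and Siegmund \cite{rs}, and our reduction to invariant designs is a Hunt--Stein argument \cite{lr}. Iterated logarithms appear as the price of few rounds in best-arm identification in Agarwal et al.\ \cite{aaak}, and our multi-stage design uses their type of elimination schedule.

\section{An adaptive experiment framework}\label{sec:framework}

There are $m\ge2$ disjoint subgroups and $N=2n$ participants. Participant $i$ belongs to subgroup $X_i\in\{1,\dots,m\}$, receives treatment $D_i\in\{0,1\}$ and has outcome $Y_i$. A \emph{design} $\D$ chooses $(X_i,D_i)$ as a measurable function of the earlier data and a random seed. The first $2m$ participants are one treated and one control participant from each subgroup, in a fixed order, so that all estimates are defined.

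\begin{assumption}\label{as:gauss}
The outcomes are $Y_i=\mu(X_i,D_i)+\sigma\epsilon_i$. The $\epsilon_i$ are independent standard normal variables, independent of the seed. The array $\mu\in\mathbb R^{m\times2}$ is unknown, and $\sigma>0$ is known.
\end{assumption}

The subgroup effects are $\tau_j=\mu(j,1)-\mu(j,0)$, and $\tmax=\max_j\tau_j$. Let $\htau_j$ be the final difference between the treated and control sample means in subgroup $j$. As in \cite{wmw}, the experiment selects $j^*=\arg\max_j\htau_j$ and reports $\htau_{j^*}$.

This definition covers enrichment, RAR and their combinations. We also consider two subclasses.
\begin{itemize}
\item In a \emph{$T$-stage design}, participants form $T$ consecutive stages of prespecified sizes, the first containing at least $2m$. Each $(X_i,D_i)$ depends only on the seed and the data of earlier stages.
\item In an \emph{RAR design}, each $X_i$ with $i>2m$ is uniform on $\{1,\dots,m\}$ and independent of the past. The treatment probability may depend on $X_i$ and the past, but lies in $[c_2,1-c_2]$ for a fixed $c_2\in(0,1/2)$. This is the feasibility constraint of \cite{wmw}.
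\end{itemize}

\section{Design objectives and the trade-off curve}\label{sec:objectives}

We take the worst case of each criterion used in \cite{wmw}. The \emph{winner's curse} of a design and its \emph{error probability at gap $\Delta$} are
\[
B(\D)=\sup_\mu\big\{\E_\mu\htau_{j^*}-\tmax\big\},\qquad
\Err(\D,\Delta)=\sup_{\mu\in\Theta_\Delta}\P_\mu(\tau_{j^*}<\tmax).
\]
Here $\Theta_\Delta$ is the set of arrays whose largest effect exceeds every other effect by at least $\Delta$. For a fixed design, the expectation and the probability above are continuous in $\mu$, so excluding tied effects would not change either supremum. The best trade-off is
\[
B^*(\Delta,\varepsilon)=\inf\{B(\D):\ \Err(\D,\Delta)\le\varepsilon\}.
\]

Let $Z$ be standard normal with density $\phi$ and distribution function $\Phi$, and let $\psi(x)=\E(Z-x)_+=\phi(x)-x\Phi(-x)$. We express the accuracy requirement through
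\begin{equation}\label{eq:kappa}
s=2\sigma\sqrt{m/N},\qquad z=\Phi^{-1}(1-\varepsilon/2),\qquad \kappa=z^2s^2/\Delta^2 .
\end{equation}
When $\varepsilon\to0$, we have $\log(1/\varepsilon)\sim\kappa\Delta^2/(2s^2)$. For comparison, let one subgroup lead all the others by exactly $\Delta$. The oracle enrichment proportions of \cite[Problem C]{wmw}, with balanced assignment, then give the exponent
\[
\frac{m}{(1+\sqrt{m-1})^2}\cdot\frac{\Delta^2}{2s^2},
\]
while equal enrollment gives $\Delta^2/(4s^2)$. For large $m$, therefore, $\kappa$ is the required fraction of the oracle's worst-case exponent, and equal enrollment corresponds to $\kappa=1/2$.

For $\kappa\in(0,1)$, define $x(\kappa)>0$ and $F(\kappa)$ by
\begin{equation}\label{eq:F}
\kappa\,\psi(x(\kappa))=(1-\kappa)\,x(\kappa),\qquad F(\kappa)=x(\kappa)/\sqrt\kappa .
\end{equation}
The root is unique; it is the standard normal expectile of level $1/(2-\kappa)$. The ratio $F(\kappa)/\sqrt\kappa$ extends to a positive continuous function on $[0,1)$, with value $1/\sqrt{2\pi}$ at zero. Also $F(\kappa)\to\infty$ as $\kappa\to1$. Numerically,
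\[
F(0.1)\approx0.13,\qquad F(0.5)\approx0.39,\qquad F(0.9)\approx0.95,\qquad F(0.99)\approx1.73 .
\]

Equation \eqref{eq:F} has an informal reading as a budget constraint. Accurate selection requires about $\kappa n/m$ treated--control pairs from every subgroup. Suppose that we then sample each subgroup until its estimation error is at most $x$ times its initial standard error. By Wald's identity, this takes about $\kappa n\psi(x)/x$ further pairs in total. Only $(1-\kappa)n$ pairs remain, which gives $x=x(\kappa)$.

\section{Adaptive enrichment design}\label{sec:design}

Our design enrolls pairs from a common subgroup and treats one member of each pair, chosen at random. It has three positive integer parameters: an initial size $n_0$, a number $g$ of adaptive steps, and a cap $h$. They satisfy $g\le mh$ and $mn_0+g+h\le n$. A subgroup is \emph{open} while it has fewer than $n_0+h$ pairs.

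\medskip\noindent\textbf{Stage 1.} \emph{Enroll $n_0$ pairs from each subgroup.}

\medskip\noindent\textbf{Stage $t$, for $t=2,\dots,g+1$.} \emph{Enroll one pair from the open subgroup with the largest current estimate.}

\medskip\noindent\textbf{Final stage.} \emph{Enroll all remaining pairs from the subgroup $w$ that was sampled in Stage $g+1$. Report $j^*$ and $\htau_{j^*}$.}

\medskip
Stage 1 protects the best subgroup from being overlooked. The adaptive stages resample the estimates most likely to be inflated. The cap prevents a single strong subgroup from taking all the adaptive steps. The final stage makes the estimate of $w$ accurate, since $w$ may have been in the middle of a favorable run.

\section{Theoretical investigation}

Assumption \ref{as:gauss} is in force throughout. All proofs are in the Supplementary Materials. The lower bounds also hold in any larger model, such as the moment model of \cite{wmw}, because enlarging the model can only increase $B$ and $\Err$.

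\subsection{A finite-sample lower bound}

\begin{theorem}[Winner's curse and incorrect selection]\label{thm:ineq}
Every design has $B(\D)\ge0$, and for every $\Delta>0$,
\[
\Err(\D,\Delta)\ \ge\ 2\Big(1-\frac1m\Big)\,\Phi\Big(-\sqrt{2\pi}\,\frac{m}{m-1}\,\frac{\Delta\,B(\D)}{s^2}\Big).
\]
\end{theorem}

The proof compares each subgroup with the others through a score process. When all effects are equal, the curse bounds the expected positive parts of these scores, or equivalently their expected local times at zero. We then show that a test with small expected local time has little power.

The same bound controls the worst-case regret $\mathrm{Reg}(\D)=\sup_\mu\E_\mu(\tmax-\tau_{j^*})$.

\begin{corollary}\label{cor:regret}
Every design with $B(\D)>0$ satisfies $B(\D)\,\mathrm{Reg}(\D)\ge0.135\,(1-1/m)^2s^2$.
\end{corollary}

Thus a curse much smaller than $s$ forces a regret much larger than $s$. The next result says when the $\sqrt N$-scaled curse can vanish.

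\begin{theorem}[Removing the curse with a fixed number of subgroups]\label{thm:fixed}
Fix $m$, $\sigma$ and $\Delta$, and let $a_N\to\infty$. There exist designs $\D_N$ with $\Err(\D_N,\Delta)\le e^{-a_N}$ for all large $N$ and $\sqrt N\,B(\D_N)\to0$ if and only if $a_N=o(N)$.
\end{theorem}

\subsection{The optimal trade-off with many subgroups}

We now consider a sequence of problems $(m,N,\sigma,\Delta,\varepsilon)$, with $\kappa$ as in \eqref{eq:kappa}.

\begin{assumption}\label{as:many}
(i) $m\to\infty$, $\Delta/s\to\infty$, $0<\varepsilon\le1/2$ and $\limsup\kappa<1$. (ii) $\kappa m/\log m\to\infty$ and $\kappa N/m\to\infty$.
\end{assumption}

This covers the large deviation regime, in which $\sigma$, $\Delta$ and $\kappa\in(0,1)$ are fixed while $m$ and $N/m$ grow at arbitrary relative speeds. It also covers a fixed $\varepsilon$, provided that $\Delta/\sigma\to0$ and $1\ll\Delta/s\ll\sqrt{m/\log m}$.

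\begin{theorem}[Optimal trade-off]\label{thm:frontier}
Under Assumption \ref{as:many},
\[
B^*(\Delta,\varepsilon)=(1+o(1))\,F(\kappa)\,s .
\]
The lower bound needs only part (i) of the assumption. The upper bound is attained by designs of the form in Section \ref{sec:design}.
\end{theorem}

For fixed $\varepsilon$ we have $\kappa\to0$, and the theorem reads $B^*\sim zs^2/(\sqrt{2\pi}\Delta)$. Theorem \ref{thm:ineq} then holds with asymptotic equality, so its constant $\sqrt{2\pi}$ is best possible. At the other end, $F(\kappa)$ diverges as the requirement approaches the oracle exponent.

\begin{remark}[Downward bias]\label{rem:down}
The quantity $B$ measures overstatement only. A design can also understate $\tmax$, for instance by missing the best subgroup. For the design in Theorem \ref{thm:frontier}, the downward bias is at most $\sqrt{2/(\pi\kappa)}\,s$ at every $\mu$. This is at most $F(\kappa)s$ when $\kappa\ge0.87$. In that range, the theorem also holds for the worst-case absolute bias.
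\end{remark}

\subsection{Comparison with multi-stage and response-adaptive randomization designs}

Write $\log^{(0)}m=m$ and $\log^{(t)}m=\log\log^{(t-1)}m$. The next result imposes no accuracy requirement.

\begin{theorem}[Restricted adaptivity]\label{thm:classes}
Let $m\to\infty$.
\begin{enumerate}
\item[(a)] If $T\ge1$ is fixed and $N/m\to\infty$, the infimum of $B(\D)$ over $T$-stage designs is $(1+o(1))\sqrt{2\log^{(T)}m}\;s$.
\item[(b)] If $N/(m\log m)\to\infty$, the infimum of $B(\D)$ over RAR designs is $(1+o(1))\sqrt{2\log m}\;s$. Complete randomization with probability $1/2$ attains this value.
\end{enumerate}
\end{theorem}

Adding the treatment cost constraint of \cite{wmw} shrinks the class in (b), so the lower bound remains valid. The simulations in \cite{wmw} favor fully adaptive over multi-stage designs. Theorems \ref{thm:frontier} and \ref{thm:classes}(a) prove a separation of this kind for the winner's curse: no fixed number of stages keeps $B/s$ bounded, whereas a fully adaptive design does so at every fixed $\kappa<1$.

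\section{Discussion}

With Gaussian outcomes and many subgroups, enrichment can remove the growth of the standardized winner's curse in $m$. The curse that remains is set by the required selection accuracy, and it increases with that accuracy. Since the bounds are worst-case, they are consistent with both criteria improving at a particular instance, as in the case study of \cite{wmw}.

Three questions remain. First, we have not found the exact trade-off when $m$ is fixed or when $\Delta$ is comparable to $s$, although Theorem \ref{thm:ineq} applies in both cases. Second, all our lower bounds hold for the absolute bias and for the bias relative to the selected subgroup's own effect, $\E(\htau_{j^*}-\tau_{j^*})$. Apart from Remark \ref{rem:down}, we do not claim that they are sharp for those criteria. Third, our upper bounds use Gaussian tails, and the trade-off under moment conditions alone is open.

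\appendix
\section*{Supplementary Materials}

Write $M=\htau_{j^*}$. If subgroup $j$ has $a$ treated and $b$ control participants, its \emph{information} is $I_j=ab/\{(a+b)\sigma^2\}$ and its \emph{score} is $U_j=I_j\htau_j$. Both are zero if $ab=0$. Without a time argument, they denote final values. Since $I_j\le(a+b)/(4\sigma^2)$,
\begin{equation}\label{eq:info}
\sum_jI_j\le \frac{N}{4\sigma^2}=\frac m{s^2}.
\end{equation}
Let $\P_0$ be the law under $\mu=0$. Let $\P_j$ be the law under the array with $\mu(j,1)=\Delta$ and all other entries zero. We use repeatedly that, for $x,u\ge0$,
\begin{equation}\label{eq:shift}
f(x+u)\le f(x)\,e^{-xu-u^2/2}\qquad\text{for } f=\phi,\ \ f=\Phi(-\,\cdot\,),\ \ f=\psi .
\end{equation}
This is an identity for $\phi$, and the other two cases follow by integration.

\section{Reduction to invariant designs}\label{app:inv}

Let $\mathcal V$ be the linear space of arrays $v(j,d)=b_j+\theta d$, that is, arrays with equal effects. Let $\mathcal V_0$ be its subspace with $\theta=0$. Call a design \emph{invariant} if, for every $v\in\mathcal V$, adding $v(X_k,D_k)$ to each past outcome $Y_k$ leaves its next choice unchanged.

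\begin{lemma}\label{lem:reduce}
For every design $\D$ and all $\Delta,\eta>0$, there is an invariant design with
\[
\E_0M\le B(\D)+\eta,\qquad \P_j(j^*\ne j)\le\Err(\D,\Delta)+\eta\quad\text{for all }j.
\]
It is a $T$-stage design or an RAR design whenever $\D$ is.
\end{lemma}

\begin{proof}
View the first $2m$ outcomes as an array, and let $\widehat v$ be its orthogonal projection onto $\mathcal V$. Add to the seed an independent centered Gaussian element $G$ of $\mathcal V$, with covariance $r^2$ times the identity. Put $G'=G-\widehat v$ and run $\D$ on the outcomes $Y_i+G'(X_i,D_i)$. These modified outcomes do not change when an element of $\mathcal V$ is added to the data. Hence the new design is invariant, and it belongs to the same classes as $\D$.

Its run under $\mu$ coincides with the run of $\D$ under $\mu+G'$ with the same noise. The two runs have the same $j^*$ and the same $M-\tmax$. Given the noise and the original seed, $\widehat v$ is fixed, so the total variation distance between the laws of $G'$ and $G$ tends to zero as $r\to\infty$. Moreover, $|M-\tmax|\le2\sigma\max_i|\epsilon_i|$. By dominated convergence, for large $r$, replacing $G'$ by $G$ changes each of the $m+1$ quantities in the lemma by at most $\eta$.

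After this replacement, each quantity is an average of the corresponding quantity for $\D$ over the arrays $\mu+G$. Adding $G$ preserves the differences between effects, so these averages are at most $B(\D)$ and $\Err(\D,\Delta)$, respectively.
\end{proof}

Define the pooled estimate, the winner's excess over it, and the contrast scores:
\[
\bar\tau=\frac{\sum_jU_j}{\sum_jI_j},\qquad R=M-\bar\tau\ge0,\qquad S_j=I_j(\htau_j-\bar\tau).
\]
Call an adapted process $S(i)$, $0\le i\le N$, a \emph{Gaussian walk with clock $J(i)$} if $S(0)=J(0)=0$, the clock is predictable and bounded, and $S(i)-S(i-1)$ is conditionally $\mathcal N(0,J(i)-J(i-1))$ given the past.

\begin{lemma}\label{lem:structure}
For an invariant design, the following hold under $\P_0$.
\begin{enumerate}
\item[(a)] There is a filtration in which $\exp\sum_j\{\lambda_jU_j(i)-\lambda_j^2I_j(i)/2\}$ is a martingale for every $\lambda\in\mathbb R^m$, and the $I_j(i)$ are predictable. On its final $\sigma$-field, $d\P_j/d\P_0=\exp(\Delta U_j-\Delta^2I_j/2)$.
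\item[(b)] In a smaller filtration, $S_j$ is the final value of a Gaussian walk with some final clock value $J_j$, and
\[
\P_j(j^*\ne j)=\E_0\big[e^{\Delta S_j-\Delta^2J_j/2};\ j^*\ne j\big].
\]
\item[(c)] $\E_0M=\E_0R$, and $\E_0M\ge\ell\,\{1-2\P_0(M<\ell)\}$ for every $\ell>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal W$ be $\mathcal V_0$ or $\mathcal V$. Write $Y_{[i]}=(Y_k)_{k\le i}$ and, for an array $v$, $v_{[i]}=(v(X_k,D_k))_{k\le i}$. Let $Q_i$ be the orthogonal projection onto the complement of $\{v_{[i]}:v\in\mathcal W\}$. Let $\mathcal F_i$ be generated by the seed, $(X_k,D_k)_{k\le i}$ and $Q_iY_{[i]}$. These $\sigma$-fields increase, and by invariance $(X_i,D_i)$ is $\mathcal F_{i-1}$-measurable.

Fix the seed and a sequence of $i$ choices. The density for observing these choices and $Y_{[i]}=y$ is the $\mathcal N(\mu_{[i]},\sigma^2\mathrm{Id})$ density times the indicator that the design makes these choices on input $y$. The indicator depends on $y$ only through $Q_iy$. The Gaussian density factors into a function of $Q_iy$ and a function of $y-Q_iy$. Consequently, under $\P_0$, the vector $Y_{[i]}-Q_iY_{[i]}$ is centered Gaussian given $\mathcal F_i$, and
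\begin{equation}\label{eq:lr}
\frac{d\P_\mu}{d\P_0}\Big|_{\mathcal F_i}=\exp\Big\{\frac{\langle Q_i\mu_{[i]},Y_{[i]}\rangle}{\sigma^2}-\frac{\|Q_i\mu_{[i]}\|^2}{2\sigma^2}\Big\}.
\end{equation}
Being a likelihood ratio process, \eqref{eq:lr} is a $\P_0$-martingale.

Let $c_j$ be the vector of treatment indicators, centered within subgroup $j$ and set to zero outside it. The $c_j$ are orthogonal, with $\|c_j\|^2=\sigma^2I_j$ and $\langle c_j,Y\rangle=\sigma^2U_j$ at every time. For $\mathcal W=\mathcal V_0$ and $\mu(j,d)=\lambda_jd$, we have $Q_i\mu_{[i]}=\sum_j\lambda_jc_j$. This proves (a).

Now take $\mathcal W=\mathcal V$, and let $\mu$ have the single nonzero entry $\mu(j,1)=\lambda$. Then \eqref{eq:lr} has the form $\exp\{\lambda S_j(i)-\lambda^2J_j(i)/2\}$ with $J_j(i)$ predictable and bounded. It is a martingale for every real $\lambda$. This identifies the conditional moment generating functions of the increments and shows that $S_j(i)$ is a Gaussian walk. Passing from $\mathcal V_0$ to $\mathcal V$ projects out the further direction $c=\sum_kc_k$. Hence $Q_N\mu_{[N]}=\lambda(c_j-cI_j/\sum_kI_k)$, and $S_j(N)=U_j-I_j\bar\tau=S_j$. Since $j^*$ is $\mathcal F_N$-measurable, (b) follows.

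Finally, $R$ is $\mathcal F_N$-measurable, while $\bar\tau=\langle c,Y\rangle/\|c\|^2$ is centered Gaussian given $\mathcal F_N$, because $Q_Nc=0$. As $M=R+\bar\tau$, we get $\E_0M=\E_0R$ and $\P_0(M<\ell)\ge\P_0(R<\ell)/2$. The bound $\E_0R\ge\ell\,\P_0(R\ge\ell)$ gives (c).
\end{proof}

By (a), each $U_j(i)$ is a Gaussian walk with clock $I_j(i)$, and only one of them moves at each step. Interpolate each increment with an independent Brownian bridge, and interpolate the clocks linearly. This gives continuous martingales with quadratic variations $I_j(\cdot)$ and zero covariations. Knight's theorem \cite[Chapter V, Section 1]{ry} states that, on an extension of the probability space, such martingales are independent Brownian motions evaluated at their quadratic variations. Thus, under $\P_0$,
\begin{equation}\label{eq:knight}
U_j(\cdot)=W_j(I_j(\cdot)),\qquad W_1,\dots,W_m\text{ independent standard Brownian motions.}
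\end{equation}

\section{Proofs of Theorem \ref{thm:ineq} and Corollary \ref{cor:regret}}

\begin{lemma}\label{lem:local}
Let $S$ and $J$ be the final values of a Gaussian walk and its clock. For every event $A$ and every $y\ge0$,
\[
\E\big[e^{S-J/2};A\big]+2e^{-y^2/2}\,\E S_+\ \ge\ \P(A)\,\{2\Phi(-y)+2y\phi(y)\}.
\]
\end{lemma}

\begin{proof}
Let $p_r$ be the $\mathcal N(0,r)$ density, and define
\[
f(t)=e^{-\max(t,y^2)/2},\qquad u(x,t)=\int_0^\infty p_r(x)f(t+r)\,dr .
\]
Splitting the integral at $r=y^2$ gives $u(0,0)=2y\phi(y)+2\Phi(-y)$. Since $f$ is nonincreasing and $p_r(x)\le p_r(0)$, we have $u(x,t)\le u(0,0)$. Since $f(t)\le e^{-t/2}$ and $\int_0^\infty p_r(x)e^{-r/2}dr=e^{-|x|}$, we also have $u(x,t)\le e^{x-t/2}$.

We next use the identities $\E p_r(x+\sqrt aZ)=p_{r+a}(x)$ and $\frac{d}{da}\E(x+\sqrt aZ)_+=p_a(x)/2$. For $a\ge0$ they give
\begin{align*}
u(x,t)-\E u(x+\sqrt aZ,t+a)&=\int_0^ap_r(x)f(t+r)\,dr\\
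&\le f(0)\int_0^ap_r(x)\,dr=2f(0)\big\{\E(x+\sqrt aZ)_+-x_+\big\}.
\end{align*}
So $u(S(i),J(i))+2f(0)S(i)_+$ is a submartingale, and
\[
u(0,0)\le\E u(S,J)+2f(0)\,\E S_+ .
\]
Bound $u(S,J)$ by $e^{S-J/2}$ on $A$ and by $u(0,0)$ off $A$, and rearrange.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Write $B=B(\D)$ and $\Err=\Err(\D,\Delta)$, and pass to the invariant design of Lemma \ref{lem:reduce}. By Lemma \ref{lem:structure}(c), $0\le\E_0R\le B+\eta$. Since $\eta$ is arbitrary, $B\ge0$. We have $(S_j)_+\le I_jR$, so \eqref{eq:info} gives
\[
\sum_j\E_0(S_j)_+\le\frac m{s^2}(B+\eta).
\]
Apply Lemma \ref{lem:local} to the walk $\Delta S_j(i)$, its clock $\Delta^2J_j(i)$, and the event $\{j^*\ne j\}$. Sum over $j$, using Lemma \ref{lem:structure}(b) and $\sum_j\P_0(j^*\ne j)=m-1$. Letting $\eta\to0$, we obtain for every $y\ge0$
\[
m\,\Err+2\sqrt{2\pi}\,\phi(y)\,\frac{m\Delta B}{s^2}\ \ge\ (m-1)\{2\Phi(-y)+2y\phi(y)\}.
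\]
For $y=\sqrt{2\pi}\,m\Delta B/\{(m-1)s^2\}$, the terms containing $\phi(y)$ cancel, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regret}]
We have $\mathrm{Reg}(\D)\ge\Delta\,\Err(\D,\Delta)$ for every $\Delta$. Choose $\Delta$ so that $y=3/4$ above, and use $\frac32\Phi(-\frac34)/\sqrt{2\pi}>0.135$.
\end{proof}

\section{Properties of the enrichment design}\label{app:design}

When analyzing the design of Section \ref{sec:design}, we rescale so that $2\sigma^2=1$. Then $s^2=m/n$, and each pair gives a difference with unit variance. We may generate in advance an infinite sequence of pair differences for each subgroup and reveal them in order. Write $\tau_j+\xi_j(r)$ for the mean of the first $r$ differences in subgroup $j$.

The sequence $\xi_j(r)$ has the law of a Brownian motion at the times $1/r$. The reflection principle therefore gives, for $k\ge1$ and $y\ge0$,
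\begin{equation}\label{eq:max}
\P\Big(\sup_{r\ge k}\xi_j(r)\ge y\Big)\le2\Phi(-y\sqrt k)\le e^{-ky^2/2},
\end{equation}
and the same holds for $-\xi_j$. Define the crossing times
\[
V_j(y)=\inf\{k\ge0:\ \xi_j(n_0+k)\le y\}.
\]
They are independent and identically distributed over $j$, and nonincreasing in $y$.

\begin{lemma}\label{lem:greedy}
Suppose $\sum_j\min\{V_j(y-\tau_j),h\}<g$. Then every subgroup other than $w$ that is open after Stage $g+1$ has $\htau_j\le y$. All remaining subgroups end with at least $h$ pairs.
\end{lemma}

\begin{proof}
Suppose that, at each of the $g$ adaptive steps, the chosen subgroup had an estimate above $y$ just before being sampled. Then subgroup $j$ would be chosen at most $\min\{V_j(y-\tau_j),h\}$ times, contradicting the hypothesis. So at some step all open subgroups have estimates at most $y$.

After that step and each later one, every open subgroup except the one just sampled has an estimate at most $y$. Indeed, this property persists if the same subgroup is chosen again. If a different one is chosen, its estimate is at most $y$ and is the largest among the open subgroups, so the property persists in that case too. The last assertion follows from the cap and from $n-mn_0-g\ge h$.
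\end{proof}

\begin{lemma}\label{lem:wald}
For $x>0$,
\[
\E V_j(x/\sqrt{n_0})\le\frac{n_0\psi(x)+\sqrt{n_0}\,\Phi(-x)+\phi(x)}{x}\le\frac{2n_0e^{-x^2/2}}{x}.
\]
\end{lemma}

\begin{proof}
Put $y=x/\sqrt{n_0}$. The process $(n_0+k)\{\xi_j(n_0+k)-y\}$ is a random walk with $\mathcal N(-y,1)$ steps, and $V_j(y)$ is its first entry time into $(-\infty,0]$. Its starting value is positive with probability $\Phi(-x)$ and has expected positive part $\sqrt{n_0}\,\psi(x)$.

The normal mean excess $\E(Z-b\mid Z\ge b)$ decreases in $b$. Hence, given a crossing from any positive position, the expected overshoot is at most $\E(Z+y\mid Z\ge-y)\le y+1$. Wald's identity gives
\[
y\,\E V_j(y)\le\sqrt{n_0}\,\psi(x)+(y+1)\Phi(-x).
\]
Divide by $y$ and use $\Phi(-x)\le\phi(x)/x$. The second inequality follows from \eqref{eq:shift}.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}

If $\sqrt N B(\D_N)\to0$, the argument of $\Phi$ in Theorem \ref{thm:ineq} is $o(\sqrt N)$ in absolute value. Hence $\Err(\D_N,\Delta)\ge e^{-o(N)}$, and $a_N=o(N)$.

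Conversely, let $a_N=o(N)$. Use the design of Section \ref{sec:design} with
\[
n_0=\lceil8(a_N+\log m)/\Delta^2\rceil,\qquad\delta=n_0/n\to0,\qquad g=h=\lceil n\delta^{1/4}\rceil .
\]
These parameters are admissible for large $N$, and $n_0\ll g\ll n$. On $\Theta_\Delta$, an incorrect selection requires the best effect to be underestimated, or another effect to be overestimated, by at least $\Delta/2$. By \eqref{eq:max}, this has probability at most $me^{-n_0\Delta^2/8}\le e^{-a_N}$.

Let $L=\inf\{y\in\mathbb R:\sum_jV_j(y)<g\}$ and $\zeta=\htau_w-\tau_w$. Since $h=g$, only $w$ can reach the cap. Lemma \ref{lem:greedy} then gives, for any fixed $C>0$,
\begin{equation}\label{eq:split}
M-\tmax\le\max(\zeta,L)\le\max(\zeta,-C/\sqrt n)+(L+C/\sqrt n)_+ .
\end{equation}
All estimates below are uniform in $\mu$.

The final stage contains $d=(1-o(1))n$ pairs. Given the earlier data, $\zeta$ is Gaussian with variance at most $1/d$. Its conditional mean is at most $d^{-1}\max_j\max_{r\le n_0+g}|r\xi_j(r)|$ in absolute value. By Doob's inequality, this bound has expectation $O(\sqrt g/n)=o(n^{-1/2})$. Since $\E\max(Z,-C)=\psi(C)$, the first term on the right of \eqref{eq:split} has expectation at most $\{\psi(C)+o(1)\}/\sqrt n$.

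For the second term, Markov's inequality gives $\P(L>y)\le m\,\E V_1(y)/g$. Therefore
\[
\E(L+C/\sqrt n)_+\le\frac{C+1}{\sqrt n}\,\P(L>-C/\sqrt n)+\frac mg\int_{1/\sqrt n}^\infty\E V_1(y)\,dy .
\]
By Lemma \ref{lem:wald}, the last term is $O(\sqrt{n_0}\log(1/\delta)/g)=o(n^{-1/2})$. Also,
\[
\P(L>-C/\sqrt n)\le m\,\P\{V_1(-C/\sqrt n)\ge g/m\}.
\]
Fix an integer $k$. For large $N$, the event on the right forces $\sqrt{n_0}\,\xi_1(rn_0)>-C\sqrt\delta$ for $r=1,\dots,k$. Its limiting probability is thus at most the probability that a standard Gaussian random walk stays nonnegative for $k$ steps. This tends to zero as $k\to\infty$. So the second term in \eqref{eq:split} has expectation $o(n^{-1/2})$.

We conclude that $\limsup\sqrt n\,B(\D_N)\le\psi(C)$. Let $C\to\infty$ and recall that $B\ge0$. \qed

\section{Proofs of Theorem \ref{thm:frontier} and Remark \ref{rem:down}}

Since $\varepsilon\le1/2$, we have $z>2/3$ throughout.

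\subsection{Lower bound}

Take any designs with $\Err(\D,\Delta)\le\varepsilon$. By passing to subsequences, we may assume that $\kappa\to\kappa_0\in[0,1)$.

\emph{Case $\kappa_0=0$.} Put $y=\sqrt{2\pi}\,m\Delta B(\D)/\{(m-1)s^2\}$. Theorem \ref{thm:ineq} gives $\Phi(-z)\ge(1-1/m)\Phi(-y)$. By \eqref{eq:shift}, this implies $(z-y)_+\to0$. Hence
\[
B(\D)\ge(1-o(1))\frac{zs^2}{\sqrt{2\pi}\,\Delta}=(1-o(1))\sqrt{\frac\kappa{2\pi}}\;s=(1-o(1))F(\kappa)s .
\]

\emph{Case $\kappa_0>0$.} Rescale so that $s=1$. Then $\sum_jI_j\le m$, $\Delta\to\infty$ and $\varepsilon\le e^{-\kappa\Delta^2/2}$. By Lemma \ref{lem:reduce}, we may use an invariant design with $\P_j(j^*\ne j)\le2\varepsilon$ and $\E_0M\le B(\D)+o(1)$. Fix $0<t<\kappa_0$ and $0<\ell<F(t)$, and use the representation \eqref{eq:knight}.

We first show that almost all subgroups receive information greater than $t$. By the likelihood ratio in Lemma \ref{lem:structure}(a),
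\[
\P_0(j^*\ne j,\ I_j\le t)\le\P\Big(\min_{r\le t}W_j(r)<-\sqrt\Delta\Big)+2\varepsilon\exp(\Delta^{3/2}+t\Delta^2/2)\to0,
\]
uniformly in $j$. So the set $H=\{j:I_j\le t\}$ satisfies $\E_0|H|\le1+o(m)=o(m)$.

Now let $A=\{j\notin H:W_j(t)>\ell t\}$, and decompose
\begin{equation}\label{eq:decomp}
\sum_{j\in A}I_j(\htau_j-\ell)=\sum_{j\notin H}(W_j(t)-\ell t)_++\sum_{j\in A}\{W_j(I_j)-W_j(t)\}-\ell\sum_{j\in A}(I_j-t).
\end{equation}
We treat the three sums on the right in turn.
\begin{itemize}
\item By the Cauchy--Schwarz inequality, $\E_0\sum_{j\in H}|W_j(t)|\le(mt\,\E_0|H|)^{1/2}=o(m)$. The law of large numbers then shows that the first sum is $m\sqrt t\,\psi(\ell\sqrt t)+o_p(m)$.
\item The second sum equals $\sum_j\int\mathbf 1\{I_j(r)>t,\ W_j(t)>\ell t\}\,dU_j(r)$. The integrands are predictable, because $W_j(t)$ is known once the clock $I_j(\cdot)$ reaches $t$. The martingales are orthogonal, so the second moment is at most $m$, and the sum is $o_p(m)$.
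\item For the third, $\sum_{j\in A}(I_j-t)\le\sum_{j\notin H}(I_j-t)\le m(1-t)+t|H|$.
\end{itemize}
Thus \eqref{eq:decomp} is at least $m\{\sqrt t\,\psi(\ell\sqrt t)-\ell(1-t)\}-o_p(m)$. The expression in braces is positive by \eqref{eq:F}, because $\ell\sqrt t<x(t)$. With probability tending to one, some $\htau_j$ therefore exceeds $\ell$. Lemma \ref{lem:structure}(c) gives $\liminf B(\D)\ge\ell$. Let $\ell\uparrow F(t)$ and then $t\uparrow\kappa_0$.

\subsection{Upper bound}

Use the scale $2\sigma^2=1$ of Section \ref{app:design}, and fix a small $\eta>0$. Set
\[
n_0=\Big\lceil\frac{(1+\eta)^2z^2}{\Delta^2}\Big\rceil,\qquad\kappa'=\frac{mn_0}n,\qquad h=\Big\lceil n\sqrt{\frac{\log m}{\kappa'm}}\Big\rceil,\qquad g=n-mn_0-h .
\]
Since $z^2/\Delta^2=\kappa n/m\to\infty$, we have $n_0\to\infty$ and $\kappa'\sim(1+\eta)^2\kappa$. For small $\eta$, $\limsup\kappa'<1$, so $x(\kappa')$ is of exact order $\kappa'$. Assumption \ref{as:many} also gives
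\begin{equation}\label{eq:h}
h=o(n),\qquad mh\ge n,\qquad\frac{h\,\kappa'^2}{n_0\log m}\ge\sqrt{\frac{\kappa'm}{\log m}}\to\infty .
\end{equation}
In particular, the parameters are eventually admissible. Define
\[
L=\inf\Big\{y>0:\sum_j\min\{V_j(y),h\}<g-h\Big\},\qquad L'=\max_j\sup_{r\ge h}\xi_j(r).
\]
Lemma \ref{lem:greedy} gives
\begin{equation}\label{eq:up1}
M\le\tmax+\max(L,L').
\end{equation}
The best subgroup contributes at most $h$ to the sum in that lemma. So on $\Theta_\Delta$ the lemma also gives
\begin{equation}\label{eq:up2}
\htau_j\le\tmax-\Delta+\max(L,L')\qquad\text{for every subgroup $j$ other than the best.}
\end{equation}

\emph{Step 1: the tail of $L$.} Put $x_1=(1+\eta)x(\kappa')$, $\rho=1/(1+\eta/2)$, and
\[
\omega(u)=\frac{x_1}{x_1+u}\,e^{-u^2/2},\qquad u\ge0 .
\]
By \eqref{eq:F}, $mn_0\psi(x(\kappa'))/x(\kappa')=n(1-\kappa')\sim g-h$. Since $n_0\to\infty$ and $x_1$ is bounded, Lemma \ref{lem:wald} and \eqref{eq:shift} show that eventually, for all $u\ge0$,
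\[
m\,\E V_1\big((x_1+u)/\sqrt{n_0}\big)\le\rho\,\omega(u)\,(g-h).
\]
Consider a sum of independent variables in $[0,h]$ whose mean is at most $qa$, where $q<1$. By the Chernoff bound, the sum is at least $a$ with probability at most $(qe^{1-q})^{a/h}$. For $q=\rho\omega$,
\[
\log(qe^{1-q})=(\log\rho+1-\rho)+\log\omega+\rho(1-\omega)\le(1-\rho)\log\omega .
\]
Taking $a=g-h$, we obtain
\begin{equation}\label{eq:tail}
\P(\sqrt{n_0}\,L>x_1+u)\le\omega(u)^K,\qquad K=(1-\rho)(g-h)/h\to\infty .
\end{equation}

\emph{Step 2: the curse.} Integrating \eqref{eq:tail} gives $\sqrt{n_0}\,\E L\le x_1+x_1/(K-1)$. By \eqref{eq:max} and \eqref{eq:h}, $\E L'_+=O(\sqrt{\log m/h})=o(x_1/\sqrt{n_0})$. Hence \eqref{eq:up1} yields
\begin{equation}\label{eq:upB}
B(\D)\le(1+o(1))\frac{x_1}{\sqrt{n_0}}=(1+\eta+o(1))\,F(\kappa')\,s .
\end{equation}

\emph{Step 3: the error probability.} Let $\mu\in\Theta_\Delta$, with subgroup 1 the best. We have $\Delta\sqrt{n_0}\ge(1+\eta)z$. By \eqref{eq:up2}, an incorrect selection implies
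\[
\sqrt{n_0}\inf_{r\ge n_0}\xi_1(r)\le-(1+\eta/2)z\qquad\text{or}\qquad\sqrt{n_0}\max(L,L')\ge\eta z/2 .
\]
By \eqref{eq:max} and \eqref{eq:shift}, the first event has probability at most $\varepsilon e^{-\eta z^2/2}\le\varepsilon e^{-2\eta/9}$.

For the second event, note that $x_1/z=O(\kappa/z)=O(s/\Delta)\to0$. By \eqref{eq:tail} with $u=\eta z/4$ and by \eqref{eq:max}, its probability is eventually at most
\[
\exp(-K\eta^2z^2/32)+m\exp\{-h\eta^2z^2/(8n_0)\}.
\]
This is $o(\varepsilon)$. Indeed, $K\to\infty$ and $h/(n_0\log m)\to\infty$, while $\varepsilon=2\Phi(-z)\ge e^{-Cz^2}$ for an absolute constant $C$ when $z>2/3$. So $\Err(\D,\Delta)\le\varepsilon$ eventually.

Thus \eqref{eq:upB} bounds $B^*(\Delta,\varepsilon)$. Since $F(\kappa)/\sqrt\kappa$ is positive and continuous on $[0,1)$, the quantity $\limsup F(\kappa')/F(\kappa)$ tends to one as $\eta\to0$. Letting $\eta\to0$ slowly along the sequence completes the proof. \qed

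\subsection{Downward bias}

If subgroup 1 has the largest effect, then $M\ge\tmax+\inf_{r\ge n_0}\xi_1(r)$. Integrating \eqref{eq:max} gives
\[
\E M-\tmax\ge-\sqrt{2/(\pi n_0)}\ge-\sqrt{2/(\pi\kappa)}\,s .
\]
With $a=\sqrt{2/\pi}$, we have $x(\kappa)\ge a$ exactly when $\kappa\ge a/\{a+\psi(a)\}=0.868\ldots$. This proves Remark \ref{rem:down}. \qed

\section{Proof of Theorem \ref{thm:classes}}

Rescale so that $s=1$. Then $\sum_jI_j\le m$, and $r$ pairs carry information $rm/n$. Write $L_t=\log^{(t)}m$. We fix a small $\eta>0$ and let $\eta\to0$ at the end of each argument. By Lemmas \ref{lem:reduce} and \ref{lem:structure}(c), a lower bound $(1-o(1))\ell$ follows once $\P_0(M\ge\ell)\to1$ uniformly over the invariant designs in the class.

\subsection{Multi-stage designs}

\emph{Lower bound.} Let $\ell=\sqrt{2(1-\eta)L_T}$. At the start of a stage, the information $a_j$ that subgroup $j$ will gain in that stage is determined. By Lemma \ref{lem:structure}(a), the score increments over the stage are conditionally independent $\mathcal N(0,a_j)$ variables. Say that $j$ \emph{survives} $t$ stages if its increment is at least $\ell a_j$ in each of the first $t$ stages. A subgroup that survives all $T$ stages has $\htau_j\ge\ell$. Define
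\[
K_0=1,\qquad K_{t+1}=\frac{2(1+\eta)K_t}{\eta\,\Phi\big(-\ell\sqrt{(1+\eta)K_t}\big)} .
\]

Suppose that at least $m/K_t$ subgroups survive $t$ stages. At most $m/\{(1+\eta)K_t\}$ subgroups gain more than $(1+\eta)K_t$ information in the next stage. So at least $\eta m/\{(1+\eta)K_t\}$ survivors gain no more than this amount. The number surviving $t+1$ stages therefore dominates a binomial variable with mean at least $2m/K_{t+1}$. By Chebyshev's inequality, it is at least $m/K_{t+1}$ with probability at least $1-2K_{t+1}/m$. As the $K_t$ increase, it suffices to prove $K_T=o(m)$.

Since $\ell\to\infty$, the normal tail gives $\log K_{t+1}=(1+o(1))(1-\eta^2)L_TK_t$. Put $\gamma=1-\eta^2/2$. We claim that eventually $K_t\le L_{T-t}^\gamma$ for $1\le t\le T$. For $t=1$ this follows from $K_0=1$. If it holds for some $1\le t<T$, then $L_T\le\log L_{T-t}$ gives
\[
\log K_{t+1}\le2L_TL_{T-t}^\gamma=o(L_{T-t})=o(\log L_{T-t-1}),
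\]
so it holds for $t+1$. Thus $K_T\le m^\gamma=o(m)$.

\emph{Upper bound.} Let $k_t=\lceil m/L_{T-t}\rceil$ for $1\le t\le T$, so that $k_T=1$. After Stage $t<T$, retain the $k_t$ subgroups with the largest estimates among those enrolled in Stage $t$. Give each of them $\lfloor\eta n/(Tk_t)\rfloor$ pairs in Stage $t+1$. Spread all other pairs as evenly as possible over the subgroups in Stage 1.

Generate the outcomes in advance. Let $\zeta_{jt}$ be the estimation error that subgroup $j$ would have if it were enrolled in Stages $1,\dots,t$. It is centered Gaussian with variance at most $v_t$, where
\[
v_1=\frac{1+o(1)}{1-\eta},\qquad v_t=\frac{(1+o(1))T}{\eta L_{T-t+1}}\quad(t\ge2).
\]
Let $\zeta_t$ be the positive part of the $k_t$-th largest of $\zeta_{1t},\dots,\zeta_{mt}$. A subgroup last enrolled in Stage $t$ has $\htau_j\le\tmax+\zeta_t$. Hence $M-\tmax\le\sum_t\zeta_t$.

For $\lambda>0$ we have $e^{\lambda\zeta_t}\le1+k_t^{-1}\sum_je^{\lambda\zeta_{jt}}$. Taking expectations, applying Jensen's inequality and optimizing over $\lambda$ gives
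\[
\E\zeta_t\le\sqrt{2v_t\log(1+m/k_t)}\le(1+o(1))\sqrt{2v_tL_{T-t+1}} .
\]
This is $O(1)$ for $t\ge2$, and it is $(1+o(1))\sqrt{2L_T/(1-\eta)}$ for $t=1$. Part (a) follows.

\subsection{Response-adaptive randomization designs}

\emph{Lower bound.} Each subgroup has $2+\mathrm{Bin}(N-2m,1/m)$ participants. The count in each of its arms stochastically dominates $\mathrm{Bin}(N-2m,c_2/m)$. Since $N/(m\log m)\to\infty$, Chernoff and union bounds show that, with probability tending to one, every subgroup has at most $(1+\eta)N/m$ participants and every arm has at least $c_2N/(2m)$. On this event, all $I_j$ lie in $[c_2,b]$, where $b=1+\eta$.

Let $\ell=\sqrt{2(1-\eta)(\log m)/b}$. In the representation \eqref{eq:knight}, the events
\[
A_j=\{W_j(r)\ge\ell r\text{ for all }r\in[c_2,b]\}
\]
are independent. The Cameron--Martin formula gives
\[
\P(A_j)=\E\big[e^{-\ell W_1(b)-\ell^2b/2};\ W_1\ge0\text{ on }[c_2,b]\big]\ge q\,e^{-\ell}\,m^{-(1-\eta)},
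\]
where $q=\P(0\le W_1\le1\text{ on }[c_2,b])>0$. Hence $m\P(A_j)\to\infty$, and some $A_j$ occurs with probability tending to one. If $A_j$ occurs and $I_j\in[c_2,b]$, then $\htau_j\ge\ell$. So $\P_0(M\ge\ell)\to1$.

\emph{Upper bound.} Under complete randomization with probability $1/2$, the errors $\htau_j-\tau_j$ are $\mathcal N(0,1/I_j)$ given the subgroup labels and assignments. Therefore
\[
B(\D)\le\sqrt{2\log m}\ \E\big(\min_jI_j\big)^{-1/2}.
\]
By the Chernoff bound, $\min_jI_j\ge1-\eta$ except with probability at most $2me^{-cN/m}$, where $c>0$ depends only on $\eta$. The first $2m$ participants ensure that $\min_jI_j\ge m/n$ always. The exceptional event thus contributes $o(1)$ to the expectation. Part (b) follows. \qed

\end{document}
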